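# THE PRICE OF A MISSING LABEL VOCABULARY IN BLACK-BOX DISCRETE PROMPT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large language model (LLM) behind an API becomes a classifier once we choose a prompt and a *label vocabulary*, which assigns output tokens to categories. If the vocabulary is known, finding an $\epsilon$-optimal prompt among $K$ candidates takes $\Theta(K/\epsilon^2)$ queries. Recent work learns a missing vocabulary together with the prompt, but guarantees only stationarity. We determine the query complexity of this problem. Suppose that some unknown vocabulary of $s$ words is within $\eta$ of the best token-to-category map for every prompt. For a fixed number of categories, and up to logarithmic factors,

$$\frac{s}{\epsilon^2}+\frac{s\sqrt K}{\epsilon}+K\left(\frac{s^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt s}{\epsilon^2}+\frac{s\min\{\eta,\epsilon\}}{\epsilon^3}\right)$$

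queries are necessary and sufficient. The upper bound holds for adaptively chosen prompts, and the lower bound holds for all algorithms. A shared vocabulary therefore gives a polynomial saving over treating the prompts separately, although its cost cannot be paid just once. We also show that convex Lipschitz objectives with a common minimizer, in any norm, can be solved at a marginal cost per objective that is sublinear in the dimension.

## 1 INTRODUCTION

Many LLMs are available only as a service: users see outputs but no gradients, and they pay for each call (Sun et al., 2022). Black-box discrete prompt learning adapts such a model by searching over token sequences (Diao et al., 2023). To score a candidate prompt, these methods consult a list of label words, such as "great" and "terrible".

Many datasets come with no such list. LEAP (Anonymous) addresses this by learning a matrix $\boldsymbol M$ that maps tokens to categories, alternating updates of $\boldsymbol M$ with policy gradient updates of the prompt. Its analysis bounds a gradient norm. Such a bound does not measure the quality of the prompt: multiplying LEAP's prompt parameters by a large constant shrinks their gradient and leaves the prompt distribution unchanged. The question behind that work thus remains open: **how many additional queries does a missing label vocabulary cost?**

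There are two natural guesses for $K$ prompts and $s$ label words. Learning a matrix for each prompt costs about $Ks$ queries. Since words tend to keep their meaning across prompts, one might instead hope to learn the matrix once and pay $K+s$. Both guesses are wrong. At constant accuracy and with an exactly shared vocabulary, the cost is about $s\sqrt K$ for $K\le s^{2/3}$, and about $Ks^{2/3}$ for larger $K$.

Our contributions are the following.

- We give an algorithm, Vocabulary Elimination by Testing (VET), that finds a near-optimal matrix for each prompt in an adaptively chosen sequence. It needs one generated token per query and tolerates an approximately shared vocabulary.
- We prove a matching lower bound in every parameter regime. The terms $s\sqrt K/\epsilon$ and $Ks\eta/\epsilon^3$ come from interactions between prompts, and can be polynomially larger than the cost of one learning problem plus $K$ testing problems.
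- We show that the sublinear marginal cost extends to all convex Lipschitz objectives with a common minimizer, including the cross-entropy loss used by LEAP.

## 2 RELATED WORK

### 2.1 Black-Box Prompt Learning

BBT (Sun et al., 2022) and BDPL (Diao et al., 2023) optimize prompts for given label words. Schick et al. (2020) and Gao et al. (2021) search for label words empirically. Shi et al. (2024) treat prompt selection with a known score as best-arm identification, whose complexity is $\Theta(K/\epsilon^2)$ (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004). In our problem the score itself is unknown.

### 2.2 Multi-Distribution Learning and Testing

Multi-distribution learning has additive sample complexity when the benchmark is the best *worst-case* error (Blum et al., 2017; Haghtalab et al., 2022). A single uninformative prompt makes that benchmark trivial.

The closest work is by Hanashiro et al. (2026). They study $K$ distributions with a shared Bayes classifier and bounded label noise. For competing with each distribution's own Bayes error, they prove a lower bound containing the term $K\sqrt d/\epsilon$, where $d$ is the VC dimension. Their matching upper bounds concern other benchmarks. We characterize the per-distribution benchmark for token-to-category maps with unrestricted noise. Neither result implies the other.

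Chan et al. (2014) determined the complexity of closeness testing, and Canonne et al. (2022) determined that of its tolerant version up to a logarithm. We use their weighted quadratic statistic, which is related to the flattening method of Diakonikolas & Kane (2016). Our lower bounds use moment matching (Valiant & Valiant, 2011; Wu & Yang, 2016), which Blanchard et al. (2018) applied to one-sided null hypotheses. Hiding one hard instance among $K$ is also standard, and is used by Hanashiro et al. What is new here is the amortization across prompts, its robustness to misspecification, and the two constructions that couple the prompts.

## 3 METHODOLOGY

We first set up the problem, then describe the two components of VET, and finally assemble them.

### 3.1 Overall Framework

**Notations.** There are $D$ output tokens and $C\ge2$ categories. A *query* to a prompt $\Phi$ draws a fresh labeled example $(\boldsymbol x,y)$ and returns $y$ together with the model's probability vector $\mathcal G(\Phi,\boldsymbol x)$ over tokens. Let $P_\Phi(d,c)$ be the probability that a token sampled from this vector is $d$ and that $y=c$. For a row-stochastic $D\times C$ matrix $\boldsymbol M$, define

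$$\operatorname{acc}(\Phi,\boldsymbol M)=\mathbb E\big[(\mathcal G(\Phi,\boldsymbol x)\boldsymbol M)_y\big]=\sum_{d,c}P_\Phi(d,c)M_{d,c},\qquad \operatorname{acc}^*(\Phi)=\sum_d\max_cP_\Phi(d,c).$$

We identify a map $[D]\to[C]$ with its zero-one matrix. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polynomial factors in $C$ and polylogarithmic factors in the dimension, $K$, $1/\epsilon$ and $1/\delta$.

**Missing Label Vocabulary Problem.** A *label vocabulary of size $s\le D$* is a map $v:V\to[C]$ with $V\subseteq[D]$ and $|V|\le s$. Its matrix $\boldsymbol M_v$ predicts $v(d)$ for $d\in V$ and guesses uniformly on the other tokens. Let $\operatorname{acc}_s(\Phi)=\max_v\operatorname{acc}(\Phi,\boldsymbol M_v)$.

Given $K$ prompts, the *selection problem* is to return, with probability at least $2/3$, a pair satisfying

$$\operatorname{acc}(\hat\Phi,\hat{\boldsymbol M})\ge\max_\Phi\operatorname{acc}_s(\Phi)-\epsilon .$$

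The learner is given $s$ and a bound $\eta$ on the loss from sharing one vocabulary across prompts (Assumption 1).

**Parameters.** If $\eta>\epsilon/(8C)$, VET runs empirical risk minimization over vocabularies separately for each prompt. Otherwise it sets

$$\gamma=\frac{\epsilon}{8\log_2(2s)},\qquad H=1+\left\lceil\log_2\frac{14Cs^2}{\gamma^2}\right\rceil,\qquad \Lambda=15CH,$$

$$m=\max\left\{\frac{\sqrt s}{\gamma^2},\ \frac{s^{2/3}}{\gamma^{4/3}},\ \frac{s}{\gamma\sqrt K},\ \frac{12C^2\Lambda\eta s}{\gamma^3}\right\},\qquad r=\lceil\gamma^2m\rceil. \tag{1}$$

Let $s_j=s/2^j$, and let $J$ be the least $j\ge0$ with $s_j\le r$. For $j<J$, put

$$\frac1{b_j}=\frac1m+\frac1{s_j},\qquad E_j=\frac{\gamma^2b_j}{s_j}=\frac{\gamma^2}{1+s_j/m}. \tag{2}$$

### 3.2 Testing for Unexplained Signal

VET stores a *level* $\ell(d,c)\in\{0,\dots,J\}$ for each token and category. A higher level records stronger evidence that $d$ does not mean $c$. The levels are the only information carried from one prompt to the next.

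Fix the current prompt, and write $P=P_\Phi$ and $p_d=\sum_cP(d,c)$. A *$t$-estimate* is an empirical distribution $\hat P$, from fresh queries, such that

$$|\hat P(d,c)-P(d,c)|\le\frac1{6C}\sqrt{\frac{p_d+1/t}{t}}\quad\text{for all }d,c. \tag{3}$$

By Bernstein's inequality, $O(C^2t\log(DC/\delta'))$ queries give one with probability $1-\delta'$.

VET begins each prompt with an $m$-estimate $\hat P$, whose token marginal is $\hat p$. It defines

$$u_d=\hat p_d+\frac1m,\qquad w_{j,d}=\hat p_d+\frac1{b_j},\qquad A_d=\Big\{c:\hat P(d,c)\ge\max_{c'}\hat P(d,c')-\sqrt{u_d/m}\Big\}.$$

Its current guess $g(d)$ is a category of lowest level in $A_d$. The rivals at level $j$, and their *energy*, are

$$U_j=\{(d,c):c\in A_d\setminus\{g(d)\},\ \ell(d,c)=j\},\qquad \mathcal E_j=\sum_{(d,c)\in U_j}\frac{\theta(d,c)^2}{w_{j,d}},$$

where $\theta(d,c)=P(d,c)-P(d,g(d))$. An *energy test* at level $j$ is correct if passing implies $\mathcal E_j\le2E_j$ and failing implies $\mathcal E_j\ge E_j$. Lemma 2 implements it with $\tilde O(m)$ queries.

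### 3.3 Elimination for the Mapping Matrix

When a test fails, VET samples until many comparisons between $g(d)$ and a rival are decided. It then *strikes* the losing categories by raising their levels. This may take far more than $m$ queries, but the number of strikes is proportional to the cost, and the total number of strikes is bounded.

If $\eta>0$, a prompt may cause the true category of a word to be struck. The levels limit the damage: at most $s/2^j$ true token-category pairs are ever at level $j$. The few that reach level $J$ are repaired separately for each prompt.

### 3.4 Algorithmic Pipeline of VET

**Algorithm 1: Vocabulary Elimination by Testing.** Initialize $\ell\equiv0$. For each arriving prompt, do the following.

1. Draw an $m$-estimate and compute $u_d$, $w_{j,d}$ and $A_d$.
2. Compute $g$ and the sets $U_j$ from the current levels. Run the energy test for every $j<J$. If all tests pass, go to Step 4.
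3. Choose a level $j$ whose test failed. For $t=m,2m,\dots,2^{H-1}m$:
   - Draw a $t$-estimate, and let $\hat\theta$ be the resulting estimate of $\theta$.
   - *Flag* each $(d,c)\in U_j$ with $|\hat\theta(d,c)|\ge\sqrt{w_{j,d}/t}$.
   - If at least $E_jt/\Lambda$ tokens have a flagged pair, choose one flagged pair $(d,c)$ for each of them. Strike whichever of $c$ and $g(d)$ has the smaller estimate, setting its level to $j+1$. Return to Step 2.

   Abort if no value of $t$ succeeds.
4. Using fresh queries, estimate to within $\epsilon/4$ the accuracy of every map that differs from $g$ on at most $r$ tokens. Output the empirically best map and its estimated accuracy.

## 4 QUERY COMPLEXITY ANALYSIS

### 4.1 Assumption

**Assumption 1** ($\eta$-shared vocabulary). *There is an unknown label vocabulary $v$ of size $s$ such that $\operatorname{acc}(\Phi,\boldsymbol M_v)\ge\operatorname{acc}^*(\Phi)-\eta$ for every prompt $\Phi$.*

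For $\eta=0$, each label word favors the same category under all prompts, with ties allowed, and the other tokens favor no category. The frequency and reliability of a word may change arbitrarily with the prompt. For $\eta=1$, the assumption always holds.

### 4.2 Query Complexity of a Missing Label Vocabulary

Define

$$R(K)=\frac{s}{\epsilon^2}+\frac{s\sqrt K}{\epsilon}+K\left(\frac{s^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt s}{\epsilon^2}+\frac{s\min\{\eta,\epsilon\}}{\epsilon^3}\right).$$

**Theorem 1** (Upper bound). *Suppose Assumption 1 holds and $\epsilon,\delta\in(0,1)$. Let the prompts $\Phi_1,\dots,\Phi_K$ be chosen adaptively. With probability at least $1-\delta$, VET makes $\tilde O(R(K))$ queries in total and, for every $k$, outputs $(\boldsymbol M_k,a_k)$ before receiving the next prompt, where*

$$\operatorname{acc}(\Phi_k,\boldsymbol M_k)\ge\operatorname{acc}_s(\Phi_k)-\epsilon,\qquad|a_k-\operatorname{acc}(\Phi_k,\boldsymbol M_k)|\le\epsilon .$$

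**Theorem 2** (Lower bound). *There is an absolute constant $\epsilon_0>0$ with the following property. For all $K\ge1$, $D\ge s\ge4$, $C\ge2$, $\eta\in[0,1]$ and $\epsilon\le\epsilon_0$, every algorithm that solves the selection problem under Assumption 1 needs $\tilde\Omega(R(K))$ queries in the worst case.*

**Corollary 1** (Price of a missing label vocabulary). *In the range of Theorem 2:*

*(a) The selection problem has query complexity $\tilde\Theta(R(K))$.*

*(b) Let the prompts be all sequences of length $n$ over $N\ge2$ words. Consider finding, with probability $2/3$, a pair with $\operatorname{acc}(\hat\Phi,\hat{\boldsymbol M})\ge\operatorname{acc}_s(\Phi)-\epsilon$ for every $\Phi$ that differs from $\hat\Phi$ in at most one position. For fixed $\epsilon$, its query complexity is*

$$\tilde\Theta\big(s\sqrt{nN}+nN(s^{2/3}+\eta s)\big).$$

**Remark 1.** The token vocabulary size $D$ enters only logarithmically. VET uses one token per query, so it also applies to text-only APIs with any fixed decoding rule. The accuracy above is that of mapping a generated token to a category. We do not analyze the rule that takes the largest coordinate of $\mathcal G\boldsymbol M$ for a soft output $\mathcal G$.

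Our last result treats general losses.

**Theorem 3** (Convex objectives). *Let $W$ be a known compact convex subset of the unit ball of a known norm on $\mathbb R^q$, with $q\ge2$, and let $\epsilon,\delta\in(0,1)$. Suppose that a query to $\Phi$ returns a random convex $1$-Lipschitz function on $W$ with mean $F_\Phi$, and that one point $w^*\in W$ minimizes every $F_\Phi$. Then, with probability $1-\delta$, one can find $\epsilon$-minimizers for $K$ adaptively chosen prompts using*

$$\tilde O\left(K\Big(\frac{q^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt q}{\epsilon^2}\Big)+\frac{q^5}{\epsilon^2}\right)\ \text{queries.}$$

**Remark 2.** On row-stochastic matrices with entries at least $\xi_0$, LEAP's loss $-\log(\mathcal G\boldsymbol M)_y$ is convex and $(1/\xi_0)$-Lipschitz in the entrywise maximum norm. If the prompts share a minimizer, Theorem 3 applies with $q=DC$ after rescaling. For large $q$, the coefficient of $K$ is optimal for linear losses on the cube. This follows from Step 2 of Appendix A.3, since choosing among $K$ given prompt-matrix pairs costs only $O(K/\epsilon^2)$. We do not claim that the term $q^5/\epsilon^2$ is optimal.

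**Proof skeleton:** Lemmas 1 and 2 analyze the estimates and the test. Lemma 3 shows that a failed test produces a large batch of strikes. Lemma 4 bounds the total number of strikes and the number of wrong ones. Theorem 1 follows in Appendix A.2. In the lower bound (Appendix A.3), the term $s\sqrt K/\epsilon$ arises because each poor prompt can use its own small share of the vocabulary to imitate a good prompt. The term $Ks\eta/\epsilon^3$ arises because a good prompt can reverse the meanings of about $s\eta/\epsilon$ words. Corollary 1 and Theorem 3 are proved in Appendices A.4 and A.5.

## 5 CONCLUSION

We determined, up to logarithmic factors, the cost of selecting a prompt without a label vocabulary, for every degree of agreement between prompts. The bounds are worst-case, take $s$ and $\eta$ as inputs, and use a fresh labeled example for each query. Reusing labeled examples, and finding the sharp additive term for general convex losses, remain open.

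## REFERENCES

Anonymous. Overcoming missing label vocabulary in black-box discrete prompt learning. Manuscript under double-blind review.

G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 2018.

A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014. arXiv:1308.3946.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

S. Diao et al. Black-box prompt learning for pre-trained language models. *TMLR*, 2023.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

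T. Gao, A. Fisch, and D. Chen. Making pre-trained language models better few-shot learners. *ACL*, 2021.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

T. Schick, H. Schmid, and H. Schütze. Automatically identifying words that can serve as labels for few-shot text classification. *COLING*, 2020.

C. Shi et al. Efficient prompt optimization through the lens of best arm identification. *NeurIPS*, 2024.

T. Sun et al. Black-box tuning for language-model-as-a-service. *ICML*, 2022.

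J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## A APPENDIX

### A.1 Lemmas

Fix the vocabulary $v:V\to[C]$ of Assumption 1. For the current prompt, let

$$\Delta_d=\max_cP(d,c)-\sum_cP(d,c)(\boldsymbol M_v)_{d,c}\ge0 .$$

Then $\sum_d\Delta_d\le\eta$. For $d\notin V$, the quantity $\Delta_d$ is a maximum minus an average of $C$ numbers, so

$$|P(d,c)-P(d,c')|\le C\Delta_d\quad\text{for all }c,c'. \tag{4}$$

For $j<J$ we have $s_j>r\ge\max\{1,\gamma^2m\}$. Hence $b_j\ge1/2$ and $b_j\ge\gamma^2m/2$. By (1), $\sqrt{b_jm}\ge\gamma m/\sqrt2\ge8C^2\Lambda\eta s/\gamma^2$, and therefore

$$\frac{\eta\sqrt{b_j/m}}{E_j}=\frac{\eta s_j}{\gamma^2\sqrt{b_jm}}\le\frac{s_j}{8C^2\Lambda s}. \tag{5}$$

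In this subsection we assume that the estimates drawn so far satisfy (3) and that the tests run so far are correct.

**Lemma 1** (Accuracy of estimates). *We have $w_{j,d}\ge u_d\ge p_d/2$. For $t\ge m$, a $t$-estimate approximates each difference $P(d,c)-P(d,c')$ within $\frac12\sqrt{u_d/t}$. The gap $\max_{c'}P(d,c')-P(d,c)$ is at most $\frac32\sqrt{u_d/m}$ for $c\in A_d$, and at least $\frac12\sqrt{u_d/m}$ for $c\notin A_d$. In particular, every term of $\mathcal E_j$ is at most $9/(4m)$.*

*Proof.* Summing (3) over $c$ gives $|\hat p_d-p_d|\le(p_d+1/m)/6$. Thus $u_d\ge\frac56(p_d+1/m)$. For $t\ge m$, the right side of (3) is then at most $\frac14\sqrt{u_d/t}$, which gives the bound on differences. Apply that bound with $t=m$ to the definition of $A_d$. Finally, for $(d,c)\in U_j$ both $c$ and $g(d)$ lie in $A_d$, so $|\theta(d,c)|\le\frac32\sqrt{u_d/m}$. ∎

**Lemma 2** (Energy test). *There is an energy test that uses $O(Cm\log(2/\delta'))$ queries and is correct with probability $1-\delta'$.*

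*Proof.* Make $\operatorname{Poi}(t)$ queries, and let $X_{d,c}$ be the token-label counts. These are independent Poisson variables. Put

$$Z=\sum_{(d,c)\in U_j}\frac{(X_{d,c}-X_{d,g(d)})^2-X_{d,c}-X_{d,g(d)}}{t^2w_{j,d}} .$$

Each numerator has mean $t^2\theta^2$ and variance at most $4t^3\theta^2p_d+2t^2p_d^2$ (Chan et al., 2014, proof of Proposition 6). Terms with different tokens are independent, and each token has fewer than $C$ terms. Since $p_d/w_{j,d}\le\min\{2,p_db_j\}$,

$$\mathbb EZ=\mathcal E_j,\qquad\operatorname{Var}Z\le\frac{8C\mathcal E_j}{t}+\frac{4C^2b_j}{t^2}.$$

Pass if $Z\le3E_j/2$. An error requires a deviation of at least $\max\{\mathcal E_j,E_j\}/4$. By Chebyshev's inequality, this has probability at most $0.1$ when $t$ is a large enough constant multiple of $C\sqrt{b_j}/E_j$. By (1) and (2),

$$\frac{\sqrt{b_j}}{E_j}=\frac{s_j}{\gamma^2\sqrt{b_j}}\le\frac{s/\sqrt m+\sqrt s}{\gamma^2}\le2m .$$

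Cutting off a run after $10t$ queries adds at most $0.1$ to its error probability. Take the majority of $O(\log(2/\delta'))$ runs. ∎

**Lemma 3** (Progress). *Step 3 does not abort.*

*Proof.* The test at level $j$ failed, so $\mathcal E_j\ge E_j$. Suppose that no $t$ succeeds. Write $e=\theta^2/w_{j,d}$ for the energy of a pair, and let $T=2^{H-1}m$. Since $E_j\ge\gamma^2/(2s)$, we have $T\ge7Cs/E_j$. The following three groups cover $U_j$.

*Pairs with $e\ge9/(4T)$.* Assign each such pair to the first $t$ in the loop with $e\ge9/(4t)$. By Lemma 1, the pair is flagged at that $t$, and $e\le9/(2t)$, including when $t=m$. Fewer than $E_jt/\Lambda$ tokens are flagged at each $t$. This group therefore has energy at most

$$\sum_t C\cdot\frac{E_jt}{\Lambda}\cdot\frac9{2t}=0.3E_j .$$

*Pairs with $d\in V$ and $e<9/(4T)$.* Their energy is at most $9Cs/(4T)<E_j/3$.

*Pairs with $d\notin V$.* By (4) and Lemma 1, $e=|\theta|\sqrt{e/w_{j,d}}\le\frac32C\Delta_d\sqrt{b_j/m}$. Their energy is at most $\frac32C^2\eta\sqrt{b_j/m}$, which is less than $E_j/3$ by (5).

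The total is less than $E_j$, a contradiction. ∎

**Lemma 4** (Counting strikes). *Over the whole run, at most $2Cs$ strikes assign any given level. At every time and for every $j\le J$, at most $s_j$ tokens $d\in V$ have $\ell(d,v(d))=j$.*

*Proof.* Call a strike on $(d,c)$ *faulty* if $d\notin V$ or $c=v(d)$. Consider a batch of strikes assigning level $j+1$, made at the value $t$. By Lemma 1, each flagged comparison has the correct sign and satisfies

$$|\theta|\ge\tfrac12\sqrt{w_{j,d}/t}\ge\frac1{2\sqrt{b_jt}} .$$

For a faulty strike, $\Delta_d\ge|\theta|/C$. If $d\notin V$, this is (4). If $v(d)$ is struck, it holds because another category beats $v(d)$ by $|\theta|$.

The batch has one strike per token, so it contains at most $2C\eta\sqrt{b_jt}$ faulty strikes. It contains at least $E_jt/\Lambda$ strikes in all. By $t\ge m$ and (5), the faulty fraction is at most

$$\frac{2C\Lambda\eta\sqrt{b_j/m}}{E_j}\le\frac{s_j}{4Cs}\le\frac12 . \tag{6}$$

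Every strike raises a level, because $\ell(d,g(d))\le\ell(d,c)=j$. So each pair receives level $j+1$ at most once, and at most $Cs$ non-faulty strikes assign this level. By (6), at most $2Cs$ strikes assign it in total, of which at most $2Cs\cdot s_j/(4Cs)=s_{j+1}$ are faulty. A pair $(d,v(d))$ reaches level $j+1$ only through a faulty strike. For level $0$, the claim is $|V|\le s$. ∎

### A.2 Proof of Theorem 1

Suppose first that $\eta>\epsilon/(8C)$. There are at most $(DC+1)^s$ vocabularies. By Hoeffding's inequality, $\tilde O(s/\epsilon^2)$ queries per prompt estimate all their accuracies within $\epsilon/2$. The total is $\tilde O(R(K))$. From now on, let $\eta\le\epsilon/(8C)$.

**Failure probability.** As long as all estimates and tests are correct, Lemmas 3 and 4 allow at most $2CsJ$ batches. The run then makes fewer than $N_0=(K+2CsJ+1)(J+H+2)$ calls to these subroutines, counting Step 4. Give each call failure probability $\delta'=\delta/N_0$. Since calls use fresh queries, this bound holds conditionally on the past, including the choice of prompts. A union bound over the first $N_0$ calls shows that all are correct with probability $1-\delta$.

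**Accuracy.** Consider the moment when Step 4 is reached. Obtain $g'$ from $g$ by setting $g'(d)=v(d)$ for every $d\in V$ with $\ell(d,v(d))=J$. By Lemma 4, this changes at most $s_J\le r$ tokens. The regret $\max_cP(d,c)-P(d,g'(d))$ of token $d$ is bounded as follows.

- If $d\notin V$, it is at most $C\Delta_d$ by (4).
- If $d\in V$ and $g'(d)=v(d)$, it equals $\Delta_d$.
- If $d\in V$, $g'(d)\ne v(d)$ and $v(d)\notin A_d$, it is at most $3\Delta_d$ by Lemma 1.
- Otherwise $(d,v(d))\in U_j$ for some $j<J$, and it equals $\Delta_d+\theta(d,v(d))$.

At each level $j$, the last case includes at most $s_j$ tokens. Their weights sum to at most $1+s_j/b_j\le2s_j/b_j$. The test passed, so the Cauchy–Schwarz inequality over these tokens gives

$$\sum\theta(d,v(d))\le\sqrt{2E_j\cdot2s_j/b_j}=2\gamma .$$

Since $J\le\log_2(2s)$, we obtain

$$\operatorname{acc}^*(\Phi)-\operatorname{acc}(\Phi,g')\le2C\eta+2J\gamma\le\epsilon/2 .$$

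The map $g'$ is a candidate in Step 4, which loses at most another $\epsilon/2$. Both output guarantees follow.

**Cost.** Step 4 has at most $(DC)^r$ candidates and costs $\tilde O(r/\epsilon^2)=\tilde O(m)$. Step 1 and the first execution of Step 2 also cost $\tilde O(m)$ per prompt.

A batch made at the value $t$ costs $\tilde O(t)$, including the following execution of Step 2. It makes at least $E_jt/\Lambda$ strikes. By Lemma 4, the values of $t$ over all batches assigning level $j+1$ sum to at most

$$\frac{2Cs\Lambda}{E_j}\le\frac{2Cs\Lambda(1+s/m)}{\gamma^2}.$$

The total cost is therefore $\tilde O\big(Km+s/\gamma^2+s^2/(m\gamma^2)\big)$. By (1), the last term is at most $s\sqrt K/\gamma$, and the sum is $\tilde O(R(K))$. ∎

### A.3 Proof of Theorem 2

Increasing $\eta$ enlarges the class of instances, so assume $\eta\le\epsilon$. We use only two categories, $\pm1$, and one-hot model outputs.

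**Realizing the instances.** Let $h=\lfloor s/2\rfloor$, and let $P_1,\dots,P_K$ be any laws on $[h]\times\{\pm1\}$. Draw a uniform label $y$ and, independently, $(d_k,z_k)\sim P_k$ for each $k$. The input is the list of tokens $(d_k,yz_k)$, and under prompt $k$ the model outputs the $k$-th token.

This uses one data distribution and at most $s$ tokens, all of which we take as label words. A query to prompt $k$ is equivalent to a sample from $P_k$ and an independent coin. Moreover,

$$\operatorname{acc}_s(\Phi_k)=\operatorname{acc}^*(\Phi_k)=\frac{1+\operatorname{sig}(P_k)}2,\qquad\operatorname{sig}(P):=\sum_d|P(d,1)-P(d,-1)| .$$

A sign vector $\sigma\in\{\pm1\}^h$ defines the vocabulary $(d,z)\mapsto\sigma_dz$. Its regret under prompt $k$ is the sum of $|P_k(d,1)-P_k(d,-1)|$ over those $d$ for which this difference has sign $-\sigma_d$.

**Lemma 5** (Hiding a good prompt). *Let $K\ge20$, and let $\Pi_0,\Pi_1,\dots,\Pi_K$ be priors on $(P_1,\dots,P_K)$. Suppose that for each $k\ge1$:*

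*(i) With probability at least $0.9$ under $\Pi_k$, Assumption 1 holds and $\operatorname{sig}(P_k)>\operatorname{sig}(P_{k'})+2\epsilon$ for all $k'\ne k$.*

*(ii) The joint laws of $(P_{k'})_{k'\ne k}$ and $\lfloor m_0\rfloor$ samples from $P_k$, under $\Pi_0$ and under $\Pi_k$, are within total variation $1/3$.*

*Then selection requires more than $Km_0/20$ queries.*

*Proof.* Suppose an algorithm succeeds with a budget of $Km_0/20$ queries. Let $\mathcal B_k$ be the event that it outputs $k$ or queries $k$ more than $m_0$ times. At most $1+K/20\le K/10$ of these events occur in any run. Hence some $k$ has $\Pr_{\Pi_0}(\mathcal B_k)\le0.1$. The event $\mathcal B_k$ can be simulated from the information in (ii), so $\Pr_{\Pi_k}(\mathcal B_k)\le0.1+1/3$. By (i), however, the algorithm outputs $k$ with probability at least $0.9\cdot2/3=0.6$ under $\Pi_k$. ∎

**Step 1: the term $s/\epsilon^2$.** Here we do not need the realization above. Give all prompts the same law $P(d,y)=(1+\beta y\sigma_d)/(2s)$ on $[s]\times\{\pm1\}$, with $\beta=20\epsilon\le1/2$ and uniformly random $\sigma$.

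Flipping one sign changes the law of $Q$ samples by Kullback–Leibler divergence at most $3Q\beta^2/s$. If $Q\le s/(150\beta^2)$, the total variation is at most $0.1$ by Pinsker's inequality. Each row of $\hat{\boldsymbol M}$ then puts expected weight at least $0.45$ on wrong categories.

Success requires the average wrong weight to be at most $\epsilon/\beta=0.05$. Success with probability $2/3$ would bound its expectation by $0.05+1/3<0.45$. Thus $\Omega(s/\epsilon^2)$ queries are needed. This proves the theorem for $K<20$, so assume $K\ge20$.

**Step 2: the testing terms.** We use the following lower bound of Chan et al. (2014) and Canonne et al. (2022, Theorem 1.2). For $0\le\epsilon_1<\epsilon_2$ below an absolute constant, distinguishing $\|\mu-\mu'\|_1\le\epsilon_1$ from $\|\mu-\mu'\|_1\ge\epsilon_2$ with probability $4/5$, for unknown laws $\mu,\mu'$ on $[h]$, needs

$$\Omega\left(\frac{h^{2/3}}{\epsilon_2^{4/3}}+\frac{\sqrt h}{\epsilon_2^2}+\frac{h\epsilon_1}{\epsilon_2^2\log h}\right)\ \text{samples.} \tag{7}$$

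Take $\epsilon_1=2\eta$ and $\epsilon_2=8\epsilon$, and set $P(\cdot,1)=\mu/2$ and $P(\cdot,-1)=\mu'/2$. The two hypotheses become $\operatorname{sig}(P)\le\eta$ and $\operatorname{sig}(P)\ge4\epsilon$.

Let $m_0$ be a small constant multiple of (7). There are priors on the two hypotheses whose $\lfloor m_0\rfloor$-sample laws are within total variation $1/3$. Otherwise, the minimax theorem would give a test whose acceptance probabilities are uniformly separated by $1/3$, and constantly many repetitions would contradict (7).

Under $\Pi_0$, draw all prompts independently from the first prior. Under $\Pi_k$, draw prompt $k$ from the second prior instead. The optimal signs for prompt $k$ have regret at most $\eta$ on every other prompt. Lemma 5 gives

$$\Omega\left(K\Big(\frac{s^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt s}{\epsilon^2}+\frac{s\eta}{\epsilon^2\log s}\Big)\right). \tag{8}$$

This proves the theorem for bounded $s$. From now on, $s$ exceeds a large absolute constant.

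**Tools for the remaining steps.** Let $L=\lceil2\log_2(sK)\rceil$. If $f$ is a polynomial of degree less than $L$, the $2L$-th finite difference of $f(x^2)$ vanishes:

$$\sum_{i=-L}^L(-1)^i\binom{2L}{L+i}f(i^2)=0 . \tag{9}$$

Thus $f(0)=\sum_{i=1}^Lc_if(i^2)$, where the coefficients do not depend on $f$ and satisfy $|c_i|\le2$.

We use the Chernoff bound $\Pr(X\ge x)\le2^{-x}$ for binomial or hypergeometric $X$ and $x\ge6\,\mathbb EX$.

To check condition (ii), it suffices to show that the Poissonized counts of prompt $k$, with total mean at least $2m_0$, are within total variation $1/s$ given the other prompts. Indeed, shuffling such a sample gives $\lfloor m_0\rfloor$ independent draws except with probability $2/m_0$, and $m_0$ will be large.

**Step 3: the term $s\sqrt K/\epsilon$.** This term is dominated by Step 1 if $K<\epsilon^{-2}$, and by (8) if $K>s^{2/3}$. So assume $\epsilon^{-2}\le K\le s^{2/3}$, and set

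$$\tau=\frac1{1000L^4\sqrt K},\qquad a=\frac{\tau}{3\epsilon}.$$

Then $\tau\le a\le1$ and $\tau h=\Omega(s^{2/3}/\log^4s)$.

*Two laws with matching moments.* A point $(p,\theta)$ and a sign $\sigma$ specify the Poisson rates $\lambda_\pm=(p\pm\sigma\theta)/2$. For $0\le i\le L$, let

$$x_i=(a+i^2/L^2,\ \tau+i^2/L^2),\qquad x_i^\circ=(a+i^2/L^2,\ 0).$$

All these points satisfy $0\le\theta\le p\le2$.

Let $G(p,\theta)$ be a polynomial of degree at most $L$ that is even in $\theta$. Then $(G(p,\theta)-G(p,0))/\theta^2$ is a polynomial of degree less than $L$. Applying (9) to its restriction to the line through the points $x_i$ gives

$$G(x_0)-G(x_0^\circ)=\sum_{i=1}^L\omega_i\big(G(x_i)-G(x_i^\circ)\big),\qquad\omega_i=\frac{c_i\tau^2}{(\tau+i^2/L^2)^2}. \tag{10}$$

Put $\omega=\sum_i|\omega_i|$. Then $\omega\le2\tau^2L^4\sum_ii^{-4}\le3\tau^2L^4$, so

$$\omega\le0.003\,\tau,\qquad K\omega\le10^{-5}. \tag{11}$$

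Move each term of (10) that has a negative coefficient to the other side, and divide by $1+\omega$. This yields probability laws $\nu_1$ and $\nu_0$ that agree on every such $G$. They put mass $1/(1+\omega)$ on $x_0$ and on $x_0^\circ$, respectively. Call their other atoms *exceptional*.

Draw $(p,\theta)$ from either law, and let $\sigma$ be an independent uniform sign. The two resulting laws of $(\lambda_+,\lambda_-)$ have equal moments through total degree $L$. The probability of the counts $(n_+,n_-)$ is

$$\sum_{i\ge0}\frac{(-p)^i\lambda_+^{n_+}\lambda_-^{n_-}}{i!\,n_+!\,n_-!}.$$

Summed over all counts, the terms of total degree $i'$ have absolute sum $(2p)^{i'}/i'!$. Hence the two Poisson mixtures are within total variation

$$\sum_{i'>L}4^{i'}/i'!\le2^{-L}. \tag{12}$$

*The priors.* Draw independent uniform signs $\sigma_d$, shared by all prompts. Under $\Pi_0$, draw $(p,\theta)\sim\nu_0$ independently for each prompt and each $d\in[h]$. Normalize each prompt's rates to obtain its law.

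Call $d$ *free for $k$* if its value of $\theta$ is zero under every prompt other than $k$. The prior $\Pi_k$ is the same as $\Pi_0$, except that prompt $k$ uses $\nu_1$ on its free tokens. Since always $\theta\ge0$, the signs $\sigma$ satisfy Assumption 1 with $\eta=0$.

*Condition (ii).* The rates of the other prompts have the same law under $\Pi_0$ and $\Pi_k$. Condition on them. The tokens of prompt $k$ remain independent. Those that are not free have the same law under both priors. The signs of the free tokens remain uniform, so (12) applies to each of them. The total variation is at most $h2^{-L}\le1/s$. The total rate is at least $ah$, so (ii) holds with $m_0=ah/2$.

*Condition (i).* By (11) and the Chernoff bound, every prompt has at most $\tau h/50$ exceptional tokens, except with probability $K2^{-\tau h/50}\le0.01$. On this event, each prompt's total rate lies in $[ah,1.02ah]$. For $k'\ne k$, only exceptional tokens carry signal, so

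$$\operatorname{sig}(P_{k'})\le\frac{2\cdot\tau h/50}{ah}=0.12\,\epsilon .$$

Under $\Pi_k$, a token of prompt $k$ takes a value other than $x_0$ with probability at most $K\omega$. By (11) and Markov's inequality, at least $0.99h$ tokens take the value $x_0$ with probability at least $0.99$. Then

$$\operatorname{sig}(P_k)\ge\frac{0.99\,h\tau}{1.02\,ah}>2.9\,\epsilon .$$

Lemma 5 gives the bound $\Omega(Kah)=\Omega\big(s\sqrt K/(\epsilon L^4)\big)$.

**Step 4: the term $Ks\eta/\epsilon^3$.** Set

$$\beta=2\epsilon\sqrt L,\qquad\Xi=\beta L^2,\qquad \rho=\lfloor\eta h/(6\Xi)\rfloor\le h .$$

If $\Xi>1$, then $1/\epsilon$ is polylogarithmic, and the last term of (8) suffices. If $\rho<L^7\sqrt s$, then $s\eta/\epsilon=\tilde O(\sqrt s)$, and the middle term of (8) suffices. So assume $\Xi\le1$ and $\rho\ge L^7\sqrt s$.

Fix sets $B_1,\dots,B_K\subseteq[h]$ of size $\rho$ whose pairwise intersections have size at most $6\rho^2/h$. Such sets exist, because random sets fail with probability at most $K^22^{-6\rho^2/h}<1$.

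*Two laws with matching moments.* Let $I=\operatorname{Bin}(2L,1/2)-L$ and $\xi=\beta(I^2-1)$, so that $|\xi|\le\Xi$. In this step, let $\nu_0$ be the law of $\xi$ given that $I$ is odd, and $\nu_1$ its law given that $I$ is even. By (9), their moments of degree less than $L$ agree.

The law $\nu_0$ is supported on nonnegative numbers. The only negative atom of $\nu_1$ is $-\beta$, which has mass $2\binom{2L}L4^{-L}\ge1/\sqrt L$. Since the means agree,

$$\mathbb E_{\nu_1}|\xi|-\mathbb E_{\nu_0}|\xi|\ge2\beta/\sqrt L=4\epsilon . \tag{13}$$

*The priors.* Let $P_k(d,z)=(1+z\xi_{k,d})/(2\rho)$ for $d\in B_k$, and zero elsewhere. Under $\Pi_0$, all $\xi_{k,d}$ are independent with law $\nu_0$. Under $\Pi_k$, prompt $k$ uses $\nu_1$ instead.

*Condition (i).* Under $\Pi_k$, take the optimal signs of prompt $k$ on $B_k$, and $+1$ elsewhere. These signs have no regret on prompt $k$. On prompt $k'\neq k$, their regret is at most $|B_k\cap B_{k'}|\,\Xi/\rho\le\eta$. So Assumption 1 holds.

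Each signal is an average of $\rho$ independent copies of $|\xi|$. By Hoeffding's inequality, all signals are within $\epsilon/2$ of their means, except with probability $2Ke^{-\rho/(8L^5)}\le0.1$. By (13), prompt $k$ then leads by at least $3\epsilon$.

*Condition (ii).* Poissonize with rate $\lambda=\Xi^{-2}$ per token of $B_k$. The two counts of a token have means $\lambda(1\pm\xi)/2$. Let $Y_\xi$ be their likelihood ratio with respect to $\xi=0$. Under that reference law, $\mathbb E[Y_\xi Y_{\xi'}]=e^{\lambda\xi\xi'}$. Therefore

$$\Big\|\int Y_\xi\,d(\nu_1-\nu_0)\Big\|_{L^2}^2=\sum_{i\ge L}\frac{\lambda^i}{i!}\big(\mathbb E_{\nu_1}\xi^i-\mathbb E_{\nu_0}\xi^i\big)^2\le4\sum_{i\ge L}\frac1{i!}\le4\cdot4^{-L}.$$

The total variation is at most $2^{-L}$ per token, and at most $1/s$ overall. So (ii) holds with $m_0=\rho/(2\Xi^2)$. Lemma 5 gives $\Omega(K\rho/\Xi^2)=\tilde\Omega(Ks\eta/\epsilon^3)$.

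The largest of the bounds in Steps 1–4 is $\tilde\Omega(R(K))$. ∎

### A.4 Proof of Corollary 1

(a) Run VET with accuracy $\epsilon/3$ and $\delta=1/3$, stopping it if it exceeds the query bound of Theorem 1. Return the pair with the largest estimate $a_k$. The lower bound is Theorem 2.

(b) For the upper bound, run local search using VET with accuracy $\epsilon/4$. Evaluate all neighbors of the current prompt, and move whenever an estimate exceeds the stored estimate of the current prompt by more than $\epsilon/4$. Estimates lie in $[0,1]$, so there are at most $4/\epsilon$ moves and $O(nN/\epsilon)$ evaluations. At termination, the guarantees of Theorem 1 give the required inequality.

For the lower bound, let $2^\alpha\le n$ and $2^\kappa\le N$ be maximal powers of two. Index the first $2^\alpha$ positions by $i\in\mathbb F_2^\alpha$. Fix a surjection $\phi\mapsto(\phi',\phi'')$ from the prompt words onto $\mathbb F_2\times\mathbb F_2^{\kappa-1}$. As in the Hamming code, color each prompt by

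$$\chi(\Phi)=\Big(\sum_i\phi_i'\,i,\ \sum_i\phi_i''\Big).$$

There are $K'=2^{\alpha+\kappa-1}\ge nN/8$ colors. One replacement can reach any color: choose the position $i$ equal to the desired change in the first component, flip $\phi_i'$, and set $\phi_i''$ to correct the second component.

Given a selection instance with $K'$ prompts, let $\Phi$ behave as prompt $\chi(\Phi)$. A solution of the local problem then solves the selection instance. The complexity therefore lies between $\tilde\Omega(R(K'))$ and $\tilde O(R(nN/\epsilon))$. For fixed $\epsilon$, both have the stated order. ∎

### A.5 Proof of Theorem 3

**Setup.** Let $\pi w$ be a nearest point to $w$ in $W$. Extend each sampled function $f$ to $\mathbb R^q$ by

$$\tilde f(w)=\min_{w'\in W}\{f(w')+\|w-w'\|\}+\|w-\pi w\| .$$

This function is convex and $2$-Lipschitz, equals $f$ on $W$, and satisfies $\tilde f(w)\ge f(\pi w)$. If $g$ is a sampled subgradient of $\tilde f$ at $z$ and $\mu=\mathbb Eg$, then

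$$0\le F_\Phi(\pi z)-F_\Phi(w^*)\le\langle\mu,z-w^*\rangle . \tag{14}$$

By John's theorem, we may choose coordinates with $\|w\|_2\le\|w\|\le\sqrt q\|w\|_2$. Then $\|g\|_2\le2\sqrt q$.

Put $\zeta=\epsilon/(200q)$. Across all prompts, we maintain an ellipsoid $\{w:(w-z)^\top A(w-z)\le1\}$ containing the Euclidean ball $B^*$ of radius $\zeta/\sqrt q$ around $w^*$. Initially it is the Euclidean ball of radius $2$ around the origin.

We use the shallow-cut lemma (Grötschel et al., 1988, Section 3.3). For $a\ne0$, the part of the ellipsoid where $\langle a,w-z\rangle\le\|a\|_{A^{-1}}/(2q)$ lies in an explicit ellipsoid whose volume is $e^{-\Omega(1/q)}$ times as large. Hence at most $O(q^2\log(q/\epsilon))$ successive cuts can preserve $B^*$.

If $\|z\|>2$, separate $z$ from the norm ball of radius $2$, which contains $B^*$. This gives a cut without queries. Otherwise $\|z-w^*\|\le3$, and we run the following test on the current prompt.

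**The test.** Set

$$b=\min\{q,\ q^{2/3}\epsilon^{-4/3}\},\qquad\lambda=q/b\ge1,\qquad E=\epsilon^2/(100\lambda).$$

Let $g'=(A+I)^{-1/2}g$, with mean $\mu'$ and second-moment matrix $\Sigma$. We have $\|g'\|_2^2/\lambda\le4b$. By the matrix Chernoff bound (Tropp, 2012), $O(b\log(q/\delta'))$ queries give, with probability $1-\delta'$, an empirical second-moment matrix satisfying $\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I)$.

Put $\Gamma=(\hat\Sigma+\lambda I)^{-1}$ and $\mathcal E=\mu'^\top\Gamma\mu'$. Let $\bar g_1,\bar g_2$ be independent averages of $t$ fresh copies of $g'$. The statistic $\bar g_1^\top\Gamma\bar g_2$ has mean $\mathcal E$ and variance at most

$$\frac{2\mu'^\top\Gamma\Sigma\Gamma\mu'}t+\frac{\operatorname{tr}\big((\Gamma\Sigma)^2\big)}{t^2}\le\frac{4\mathcal E}t+\frac{8b}{t^2},$$

where we used $\Sigma\preceq2\Gamma^{-1}$ and $\operatorname{tr}(\Gamma\Sigma)\le4b$. As in Lemma 2, $\tilde O(\sqrt b/E)$ queries give a test for which passing implies $\mathcal E\le2E$ and failing implies $\mathcal E\ge E$. The whole test costs

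$$\tilde O\Big(b+\frac q{\epsilon^2\sqrt b}\Big)=\tilde O\Big(\frac{q^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt q}{\epsilon^2}\Big).$$

**If the test passes.** Let $u=(A+I)^{1/2}(z-w^*)$. Then $\|u\|_2^2\le10$, and every sample satisfies $|\langle g',u\rangle|=|\langle g,z-w^*\rangle|\le6$. Hence

$$\langle\mu,z-w^*\rangle^2\le\mathcal E\cdot u^\top(\hat\Sigma+\lambda I)u\le2E(36+10\lambda)\le\epsilon^2 .$$

By (14), $\pi z$ is an $\epsilon$-minimizer. We output it and move to the next prompt.

**If the test fails.** Then $\|\mu'\|_2\ge\sqrt{\lambda E}=\epsilon/10$. With $\tilde O(q/\zeta^2)=\tilde O(q^3/\epsilon^2)$ queries, obtain a sample mean $\hat\mu$ with $\|\hat\mu-\mu\|_2\le\zeta$. It satisfies

$$\|\hat\mu\|_{A^{-1}}\ge\|\hat\mu\|_{(A+I)^{-1}}\ge\epsilon/10-\zeta\ge\epsilon/20 .$$

For every $w\in B^*$, inequality (14) gives

$$\langle\hat\mu,w-z\rangle=\langle\mu,w^*-z\rangle+\langle\hat\mu-\mu,w^*-z\rangle+\langle\hat\mu,w-w^*\rangle\le0+3\zeta+2\zeta\le\frac{\|\hat\mu\|_{A^{-1}}}{2q}.$$

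So the shallow cut in direction $\hat\mu$ preserves $B^*$. We make this cut and continue with the same prompt.

The run has $K$ passing tests and $\tilde O(q^2)$ cuts. Each cut, together with its test, costs $\tilde O(q^3/\epsilon^2)$. A union bound over these calls, as in Appendix A.2, completes the proof. ∎
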